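# Converging with Fewer Steps: An Elementary Proof for Low-Precision SGD with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Andronic, Gündüz and Constantinides (2025) bound the average squared gradient norm of mini-batch SGD with quantized weights and a stochastically rounded backward pass. We show that **their theorem follows from the mean value theorem and one completed square**. The proof needs no descent lemma and no auxiliary estimates on the bias. It allows twice their learning rate, halves their optimization term, more than halves their bias term, and gives the same variance term. The shortest earlier route we know is the biased-SGD analysis of Ajalloeian and Stich (2020). We use their square and remove the lemma on which their argument rests. The simplification is therefore substantial relative to the original proof and modest relative to theirs.

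## 1 Introduction

Low-precision training perturbs stochastic gradient descent (SGD) in two ways. Rounding the weights moves the point at which the gradient is evaluated. Stochastic rounding (SR) in the backward pass adds centered noise. Theorem 1 of Liu et al. (2025) separates these effects: the first leaves an error floor, while the second decays with the batch size.

Their proof starts from the descent lemma and estimates an inner product and a squared norm separately. It then absorbs the leftover terms with Young's inequality. How much of this does the theorem need?

Very little is needed. **The inner product and the squared norm belong to a single square, and that square is the error caused by rounding the weights.** A first-order estimate of the change in loss is already accurate enough to give the stated variance constant.

This paper contributes the following:

- A self-contained proof of the full theorem, for both weight-rounding rules, consisting of one mean value estimate and one three-line computation (Theorem 1, Appendix A).
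- A treatment of stochastically rounded weights that accounts for their randomness being shared by the whole mini-batch (Section 4.2).
- As a by-product, the optimal error floor, which is the same for both rounding rules (Proposition 1).

## 2 Related Works

### 2.1 SGD with Biased Gradients

Nonconvex analyses of SGD, such as that of Ghadimi and Lan (2013), telescope a one-step inequality obtained from the *descent lemma*

$$
f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\tfrac{\mathcal L}{2}\|v-w\|^2 .
$$

This lemma is usually proved by integrating the Lipschitz bound on $\nabla f$ along a segment.

The closest work to ours is Ajalloeian and Stich (2020, Lemmas 2 and 3), who take this inequality as their starting point. For bias at most $\zeta$, variance at most $\sigma^2$ and step size $\eta\le1/\mathcal L$, they bound the average squared gradient norm by

$$
\frac{2(f(w_0)-\inf f)}{\eta T}+\zeta^2+\eta\mathcal L\sigma^2 .
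$$

Combined with the descent lemma and a bound on the rounding error, their argument already yields the theorem of Liu et al. with better constants. We take the completed square from them. Demidovich et al. (2023) compare more general bias models, and Shyam and Bullins (2026) give oracle lower bounds.

The mean value estimate that we use is also classical. Armijo (1966) applies it to exact gradient descent with step size $1/(2\mathcal L)$. Our observation is that this cruder estimate suffices for the quantized theorem at full strength.

### 2.2 Quantization-Aware Training

Li et al. (2017) analyze training with quantized weights, and Lin et al. (2020) analyze SGD with gradients evaluated at pruned weights. Chen et al. (2020) study unbiased quantized backpropagation. Eamaz (2027) proves a sharp bound on the excess loss, quadratic in the grid spacing, when only a quantized last layer is trained. Our proofs use none of these results.

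### 2.3 Stochastic Rounding

**Definition 1 (Rounding Rules).** Let $\Delta>0$ and write $s=(k+\theta)\Delta$ with $k\in\mathbb Z$ and $\theta\in[0,1)$. Both rules return either $k\Delta$ or $(k+1)\Delta$. *Round-to-nearest* (RTN) returns the larger value when $\theta\ge\frac12$. *Stochastic rounding* returns it with probability $\theta$, using fresh randomness. Vectors are rounded coordinatewise, and $\Delta=0$ means no rounding.

## 3 A Framework for Mixed-Precision SGD

We work in the setting of Liu et al. The objective is $f(w)=\mathbb E_{x,y}[L(w,x,y)]$ on $\mathbb R^d$, which their theorem denotes by $L(w)$.

The initial point $w_0$ is fixed. At iteration $t$, the weights $w_t$ are rounded to $\widehat w_t$ by RTN or SR with step $\Delta_W$. Then $b$ fresh samples are passed through the network with weights $\widehat w_t$. Forward activations are exact, while backward activations and gradients are rounded by SR. With $G_t$ the average of the $b$ resulting gradients, the update is

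$$
w_{t+1}=w_t-\eta G_t .
$$

We write

$$
g_t=\nabla f(w_t),\qquad h_t=\nabla f(\widehat w_t).
$$

The theorem concerns $g_t$, whereas $G_t$ estimates $h_t$.

## 4 Convergence Analysis

**Assumption 1 (Smoothness and Boundedness).** The function $f$ is differentiable, $\nabla f$ is $\mathcal L$-Lipschitz, and $f\ge L_{\min}$.

Liu et al. impose these conditions on each sample loss. Like their proof, ours needs them only for the average $f$.

### 4.1 Bias from Rounding the Weights

The constant in the original theorem is

$$
B_W=\tfrac12\mathcal L\sqrt d\,\Delta_W\quad\text{for RTN},\qquad
B_W=\mathcal L\sqrt d\,\Delta_W\quad\text{for SR}.
$$

Each coordinate moves by at most $\Delta_W/2$ under RTN and by at most $\Delta_W$ under SR. Hence

$$
\|g_t-h_t\|\le\mathcal L\|w_t-\widehat w_t\|\le B_W. \tag{1}
$$

### 4.2 Variance of the Mini-Batch Estimator

**Assumption 2 (Centered Noise with Bounded Variance).** For every $t$,

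$$
\mathbb E[G_t\mid w_t,\widehat w_t]=h_t,\qquad
\mathbb E\|G_t-h_t\|^2\le V^2:=\frac{\sigma_S^2+\sigma_Q^2}{b}.
$$

Here $\sigma_S^2$ and $\sigma_Q^2$ bound the per-sample variances due to sampling and to backward rounding. The first condition is the unbiasedness property of the estimator in Section 3.3 of Liu et al. The second is the expectation of the last inequality in their Assumption 2. We thus add no hypothesis. For completeness, Appendix C derives both conditions from the algorithm and the per-sample bounds.

Centering at $h_t$ matters when the weights are rounded by SR. The original proof uses

$$
\mathbb E[\|G_t\|^2\mid w_t]\le V^2+\|\mathbb E[G_t\mid w_t]\|^2 ,
$$

which leaves out the variance of the shared rounding. For example, take $f(w)=w^2/2$, $w_t=\Delta_W/2$ and $G_t=h_t$, so that $V=0$. The left side is then $\Delta_W^2/2$ and the right side is $\Delta_W^2/4$. Conditioning also on $\widehat w_t$ removes the problem.

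One could instead read their assumption as bounding the variance about $\mathbb E[G_t\mid w_t]$. That reading implies ours, since conditioning on more information can only decrease the mean squared error.

### 4.3 Convergence Theorem

**Theorem 1 (Convergence of Low-Precision SGD).** *Let Assumptions 1 and 2 hold, and let $0<\eta\le 1/(2\mathcal L)$. For either weight-rounding rule and every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2
\le\frac{2(f(w_0)-L_{\min})}{\eta T}+B_W^2+2\eta\mathcal L\,\frac{\sigma_S^2+\sigma_Q^2}{b}. \tag{2}
$$

The proof is in Appendix A.

Theorem 1 of Liu et al. is the same inequality for $\eta\le1/(4\mathcal L)$, with coefficients $(4,\ 2+4\eta\mathcal L,\ 2)$ in place of $(2,\ 1,\ 2)$. All three terms are nonnegative, so (2) implies it.

Table 1 compares the three proofs when each starts from a Lipschitz gradient. All of them use the bound (1), orthogonality of centered noise, and telescoping.

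**Table 1: The remaining ingredients of each proof.**

| Proof | Change in the loss | Treatment of the bias |
|---|---|---|
| Liu et al. | Descent lemma: integral formula, Lipschitz estimate along the segment, integration | Cauchy–Schwarz, triangle inequality, $(r+s)^2\le2r^2+2s^2$, Young's inequality, absorption |
| Ajalloeian and Stich | Descent lemma, as above | One square |
| This paper | Mean value theorem, Lipschitz estimate at one point | One square |

The bias enters the proof only through $\mathbb E\|g_t-h_t\|^2$. This gives a refinement, proved in Appendix B.

**Proposition 1 (Optimal Error Floor).** *For both RTN and SR, inequality (2) holds with $B_W^2$ replaced by $\mathcal L^2d\Delta_W^2/4$. Under Assumptions 1 and 2, this term cannot be replaced by a smaller constant for either rule.*

## 5 Practical Implications

The variance term in (2) is the original one, so the trade-off between batch size and backward precision is unchanged. Quadrupling $b$ offsets a quadrupling of $\sigma_Q^2$.

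The guidance on weight rounding does change. The original error floor is four times larger for SR than for RTN. By Proposition 1 the two worst-case floors are equal, and the original floor for SR can be lowered by a factor of more than eight.

## 6 Conclusion

The convergence theorem for low-precision SGD needs only a first-order estimate of the change in loss. After the centered noise is split off, the remaining terms are bounded by the squared difference between the gradients at the stored and the rounded weights.

## Limitations

- **Size of the simplification.** Our gain over Ajalloeian and Stich is the removal of one standard lemma, and we claim no new proof principle. A reader who takes the descent lemma for granted will find the two arguments about equally long.
- **Constants.** Using the descent lemma in Step 1 below would allow $\eta\le1/\mathcal L$ and halve the variance term, recovering their constants. The theorem of Liu et al. needs neither improvement.
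- **Scope.** As in the original theorem, the weight grid is uniform and unbounded, and the stored weights are updated exactly.

## A Proof of Theorem 1

Fix $t$ and write $g,h,G$ for $g_t,h_t,G_t$.

**Step 1: Mean value theorem.** For some $z$ on the segment from $w_t$ to $w_{t+1}$,

$$
f(w_{t+1})-f(w_t)=-\eta\langle\nabla f(z),G\rangle\le-\eta\langle g,G\rangle+\eta^2\mathcal L\|G\|^2, \tag{3}
$$

because $\|\nabla f(z)-g\|\le\mathcal L\|z-w_t\|\le\eta\mathcal L\|G\|$.

**Step 2: One square.** Given $(w_t,\widehat w_t)$, the vectors $g$ and $h$ are fixed and $G-h$ has mean zero. Using (3), then this fact, and then $2\eta\mathcal L\le1$ with the variance bound,

$$
\begin{aligned}
\mathbb E\|g\|^2+\tfrac2\eta\,\mathbb E[f(w_{t+1})-f(w_t)]
&\le\mathbb E\big[\|g\|^2-2\langle g,G\rangle+2\eta\mathcal L\|G\|^2\big]\\
&=\mathbb E\big[\|g\|^2-2\langle g,h\rangle+2\eta\mathcal L\|h\|^2\big]+2\eta\mathcal L\,\mathbb E\|G-h\|^2\\
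&\le\mathbb E\|g-h\|^2+2\eta\mathcal LV^2 .
\end{aligned}\tag{4}
$$

By (1), $\mathbb E\|g-h\|^2\le B_W^2$. Average (4) over $t=0,\dots,T-1$. The loss differences telescope, and $f(w_T)\ge L_{\min}$ gives (2).

All expectations above are finite, by induction on $t$. If $w_t$ is square integrable, then so are $g$ (Lipschitz continuity), $h$ (by (1)), $G$ (Assumption 2) and hence $w_{t+1}$. Integrability of $f(w_{t+1})$ follows from that of $f(w_t)$ by (3) and $f\ge L_{\min}$. ∎

## B Proof of Proposition 1

**Upper bound.** For RTN the claim is (2). Under SR, a coordinate at fractional position $\theta$ has mean squared rounding error

$$
\big(\theta(1-\theta)^2+(1-\theta)\theta^2\big)\Delta_W^2=\theta(1-\theta)\Delta_W^2\le\Delta_W^2/4 .
$$

Therefore $\mathbb E\|g_t-h_t\|^2\le\mathcal L^2\,\mathbb E\|w_t-\widehat w_t\|^2\le\mathcal L^2d\Delta_W^2/4$. Insert this in (4) and average as before.

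**Optimality.** We may assume $\Delta_W>0$. Define $\varphi(s)=\mathcal L\min\{s,\Delta_W-s\}$ on $[0,\Delta_W]$, and extend it to $\mathbb R$ by $\varphi(s+\Delta_W)=-\varphi(s)$. This function is $\mathcal L$-Lipschitz, vanishes on $\Delta_W\mathbb Z$, and has integral zero over its period $2\Delta_W$. Hence

$$
f(u)=\sum_{i=1}^d\int_0^{u_i}\varphi(s)\,ds
$$

is bounded and satisfies Assumption 1.

Take $G_t=h_t$, so that Assumption 2 holds with $V=0$, and start at $w_0=(\Delta_W/2,\dots,\Delta_W/2)$. The gradient vanishes at every grid point, so $G_t=0$ under either rounding rule and the iterates never move. The left side of (2) equals $\mathcal L^2d\Delta_W^2/4$ for every $T$. The variance term is zero and the optimization term tends to zero as $T\to\infty$, so no smaller floor is valid. ∎

## C Verification of Assumption 2 for the Algorithm

Condition on $(w_t,\widehat w_t)$ throughout.

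**Mean.** Fix a sample $(x,y)$, which determines the forward pass. Consider a linear layer with input $A$, rounded weight matrix $\widehat W$ and computed upstream gradient $D$. Its backward pass returns $\mathrm{SR}(D)\widehat W^{\top}$ and $\mathrm{SR}(A)^{\top}\mathrm{SR}(D)$.

The roundings are independent and unbiased, so given $D$ these outputs have means $D\widehat W^{\top}$ and $A^{\top}D$. Both are linear in $D$. Every other backward operation is also linear in its upstream gradient, with coefficients fixed by the forward pass. By induction from the output layer, the computed sample gradient $X$ has mean $Y=\nabla L(\widehat w_t,x,y)$. Averaging over the sample gives $\mathbb EX=h_t$.

**Variance.** Since $X-Y$ has mean zero given the sample,

$$
\mathbb E\|X-h_t\|^2=\mathbb E\|X-Y\|^2+\mathbb E\|Y-h_t\|^2\le\sigma_Q^2+\sigma_S^2 .
$$

The estimator $G_t$ is the average of $b$ conditionally independent copies of $X$. It therefore has mean $h_t$ and variance at most $(\sigma_S^2+\sigma_Q^2)/b$. ∎
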